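# Thresholds for random polytopes with $k$-wise independent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent random points in $\mathbb R^n$ whose coordinates have a common admissible even distribution $\mu$. For independent coordinates, and under a tail condition, Pafis proved that the expected measure of their convex hull jumps from $0$ to $1$ at $N=e^{(T+o(1))n}$, where $T$ is the mean of the Cramér transform of $\mu$. We study how far independence can be relaxed to $\lfloor\alpha n\rfloor$-wise independence. The conclusion survives for some $\alpha<1$, while for small $\alpha>0$ there may be no sharp threshold. For exchangeable coordinates we determine the largest possible threshold constant for every $\alpha\in(0,1)$. It equals $T$ exactly when $\alpha$ is at least an explicit number $\alpha^*(\mu)\in(0,1)$, which is about $0.105$ for the Gaussian measure. For the density proportional to $e^{-|x|^p}$, this largest constant tends to infinity as $\alpha\to0$ if $p>1$, and stays bounded if $p=1$.

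## 1. Introduction

Fix an even probability measure $\mu$ on $\mathbb R$ and write $\mu_n=\mu^{\otimes n}$. Given a probability measure $\lambda$ on $\mathbb R^n$, let $K_N$ be the convex hull of $N>n$ independent points with law $\lambda$, and put $F_\lambda(N)=\mathbb E[\lambda(K_N)]$. For $\delta\in(0,\frac12)$ the upper and lower thresholds are
$$\varrho_1(\lambda,\delta)=\sup\{\varrho: F_\lambda(N)\le\delta\text{ for all }N\le e^{\varrho n}\},$$
$$\varrho_2(\lambda,\delta)=\inf\{\varrho: F_\lambda(N)\ge1-\delta\text{ for all }N\ge e^{\varrho n}\}.$$
A sequence $(\lambda_n)$ has a *sharp threshold at* $\varrho$ if both quantities tend to $\varrho$ for every $\delta$.

Let $\Lambda(t)=\ln\int e^{ty}d\mu(y)$, let $\Lambda^*$ be its Legendre transform, and let $x^*=\sup\operatorname{supp}\mu$. Following Pafis [12], we call $\mu$ *admissible* if $x^*>0$, $\Lambda$ is finite near $0$, and one of the following holds:

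1. $x^*<\infty$ and $\mu(\{x^*\})=0$;
2. $x^*=\infty$ and $\Lambda$ is finite everywhere;
3. $x^*=\infty$, $\{\Lambda<\infty\}$ is bounded and $\mu$ is log-concave.

The main theorem of [12] states that, for admissible $\mu$, the sequence $(\mu_n)$ has a sharp threshold at
$$T=\mathbb E_\mu(\Lambda^*),$$
provided that $-\ln\mu([x,\infty))\sim\Lambda^*(x)$ as $x\uparrow x^*$ (the $\Lambda^*$-condition).

We ask how much independence this theorem needs. Call $\lambda$ *$k$-wise independent* if any $k$ of its coordinates have joint law $\mu_k$. Let $\mathcal P_n(\alpha)$ be the class of $\lfloor\alpha n\rfloor$-wise independent laws on $\mathbb R^n$. Let $\mathcal P_n^{\rm ex}(\alpha)$ consist of those that are also exchangeable, that is, invariant under permutations of the coordinates. Our first result shows that a fixed proportion of full independence is necessary, and that a proportion below $1$ is sufficient.

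**Theorem 1.1.** *Let $\mu$ be even and admissible.*

(i) *There is $\alpha_1(\mu)<1$ such that every sequence $\lambda_n\in\mathcal P_n(\alpha_1)$ has a sharp threshold at $T$.*

(ii) *For every $\varepsilon\in(0,T/2)$ there are $\alpha_0>0$ and $\lambda_n\in\mathcal P_n(\alpha_0)$ such that $F_{\lambda_n}(N)\to\frac12$ uniformly for $e^{\varepsilon n}\le N\le e^{(T-\varepsilon)n}$.*

For exchangeable laws the worst case can be computed exactly. For a probability measure $\tau$ with density $w$ with respect to $\mu$, let $D(\tau)=\mathbb E_\mu(w\ln w)$ and
$$\Delta(\tau)=\inf\big\{1+\mathbb E_\mu\psi^2-2(\mathbb E_\mu\psi)^2:\ 0\le\psi\le\sqrt w\,\big\}.$$
Let $\mathcal M$ be the set of Markov kernels $\pi=(\pi_x)$ such that $\pi_x$ has mean $x$ for $\mu$-almost every $x$ and $\mathcal E(\pi):=\int D(\pi_x)\,d\mu(x)<\infty$. Write $\bar\pi=\int\pi_x\,d\mu(x)$. Let $\mu^x$ be the exponential tilt of $\mu$ with mean $x$, and let $\bar\mu=\int\mu^x d\mu(x)$. We define
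$$T_\alpha=\inf\{\mathcal E(\pi):\pi\in\mathcal M,\ \Delta(\bar\pi)\le\alpha\},\qquad \alpha^*=\Delta(\bar\mu).$$
Our main result is the next one.

**Theorem 1.2.** *Let $\mu$ be even and admissible, and let $\alpha\in(0,1)$.*

(i) *Every sequence $\lambda_n\in\mathcal P^{\rm ex}_n(\alpha)$ satisfies $\limsup_n\varrho_2(\lambda_n,\delta)\le T_\alpha$ for all $\delta\in(0,\frac12)$.*

(ii) *Some sequence $\lambda_n\in\mathcal P^{\rm ex}_n(\alpha)$, with $\lambda_n\le2\mu_n$, has a sharp threshold at $T_\alpha$.*

(iii) *We have $0<\alpha^*<1$. If $\alpha\ge\alpha^*$ then $T_\alpha=T$. If $\alpha<\alpha^*$ then $T+\frac14(\alpha^*-\alpha)^2\le T_\alpha<\infty$.*

Thus the estimate $\varrho_2\le T+o(1)$ of [12] extends to $\mathcal P_n^{\rm ex}(\alpha)$ if and only if $\alpha\ge\alpha^*$. Neither theorem uses the $\Lambda^*$-condition, because we estimate half-space depth only at typical points. We do not determine the best $\alpha_1$ in Theorem 1.1, or the smallest possible threshold constant in $\mathcal P_n^{\rm ex}(\alpha)$.

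Section 4 treats the measures $\nu_p$, $p\ge1$, with density proportional to $e^{-|x|^p}$. Under limited independence the case $p=1$ behaves differently from the others.

**Theorem 1.3.** (i) *If $p>1$ then $T_\alpha(\nu_p)\to\infty$ as $\alpha\to0$. Consequently, for every sequence $k_n=o(n)$ there are exchangeable $k_n$-wise independent laws $\lambda_n$ with marginal $\nu_p$ and $\varrho_1(\lambda_n,\delta)\to\infty$.*

(ii) *$T_\alpha(\nu_1)\le1$ for every $\alpha\in(0,1)$.*

(iii) *$\alpha^*(\nu_2)$ is given by (4.1) below. Its numerical value is approximately $0.105$.*

We end with the related literature. The first threshold of this kind, for the cube, is due to Dyer, Füredi and McDiarmid [9]. Gatzouras and Giannopoulos [10] extended it to a large class of compactly supported product measures, and Brazitikos, Giannopoulos and Pafis [4] developed the approach to expected measure used in [12]. Since then, Brazitikos and Chasapis [3] have compared depth with the Cramér transform for all log-concave measures, and Pafis [13] has obtained sharp thresholds for $\ell_p$-balls, $p>1$. Brazitikos and Pafis [5] treated atomic marginals and found products of non-identical factors without a threshold. We know of no earlier work on these thresholds under $k$-wise independence.

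The analogous question for thresholds of Boolean functions was studied by Benjamini, Gurel-Gurevich and Peled [1], who use the duality between $k$-wise independent laws and low-degree functions. On the discrete cube, bounded independence determines the measure of a half-space up to a small additive error [8]. Here we need the exponential order of exponentially small probabilities. The closest predecessor of our Proposition 2.6 is the construction by Boppana, Håstad, Lee and Viola [2] of $k$-wise independent signs whose sum is always $O(\sqrt{kn})$; see also [7].

## 2. Background and auxiliary results

From now on $\mu$ is even and admissible. We identify a measure $\tau\ll\mu$ with its density, and write $D(\tau|\tau')$ for relative entropy, so that $D(\tau)=D(\tau|\mu)$. Since $\mu$ has an exponential moment, $D(\tau)<\infty$ implies that $\tau$ has a finite mean.

The interval $I=(-x^*,x^*)$ has full measure. By [12, Section 2], the interval $J=\{\Lambda<\infty\}$ is open and $\Lambda':J\to I$ is an increasing bijection. Let $h$ be its inverse. Then $d\mu^x(y)=e^{h(x)y-\Lambda(h(x))}d\mu(y)$, and hence
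$$D(\tau)=\Lambda^*(x)+h(x)\big(\operatorname{mean}(\tau)-x\big)+D(\tau|\mu^x).\tag{2.1}$$
Put $m(x)=-\ln\mu([|x|,\infty))$. Since $\mu(m>u)\le2e^{-u}$, the function $m$ is integrable. Also $\Lambda^*\le m$, so $0<T<\infty$.

The following choice will be made several times. Given $\varepsilon\in(0,\frac12)$, choose $b\in(0,x^*)$, then $b<b'\le L_0<\infty$ with $\mu([b',L_0])>0$, and then $\theta\in(0,\varepsilon)$, so that
$$\int_{|x|>b}(1+m)\,d\mu<\varepsilon,\qquad \theta D(U_+)<\varepsilon.\tag{2.2}$$
Here $U_\pm$ is $\mu$ conditioned on $\pm[b',L_0]$. We set $B=[-b,b]$ and $\eta=\theta(b'-b)/4$.

A function on $\mathbb R^n$ has *degree at most $k$* if it is a finite sum of $\mu_n$-integrable functions, each depending on at most $k$ coordinates. We use three elementary properties of a $k$-wise independent law $\lambda$.

- Functions of degree at most $k$ have the same integral under $\lambda$ and $\mu_n$.
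- Conditionally on $j\le k$ coordinates, the others are $(k-j)$-wise independent. They are exchangeable if $\lambda$ is.
- If $k\ge2$ and $f\in L^1(\mu)$, then $\frac1n\sum f(x_i)\to\mathbb E_\mu f$ in probability, uniformly in $\lambda$. This follows by truncation and Chebyshev's inequality.

The half-space depth $\varphi_\lambda(x)$ is the infimum of $\lambda(H)$ over closed half-spaces $H\ni x$.

**Lemma 2.1.** *For every probability measure $\lambda$ on $\mathbb R^n$ we have $\mathbb P(x\in K_N)\le N\varphi_\lambda(x)$. If $N\ge3n/\varphi_\lambda(x)$ then $\mathbb P(x\in K_N)\ge1-2^{-n}$.*

The first assertion is a union bound. The second is due to Hayakawa, Lyons and Oberhauser [11, Theorem 14]. Integrating in $x$, we get for every $\varrho>0$
$$\begin{aligned}\lambda_n(\varphi_{\lambda_n}\le e^{-\varrho n})\to1&\ \Longrightarrow\ \liminf_n\varrho_1(\lambda_n,\delta)\ge\varrho,\\ \lambda_n(\varphi_{\lambda_n}\ge e^{-\varrho n})\to1&\ \Longrightarrow\ \limsup_n\varrho_2(\lambda_n,\delta)\le\varrho.\end{aligned}\tag{2.3}$$
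Note also that $\varrho_1\le\varrho_2+o(1)$.

**Lemma 2.2.** *Let $\mathcal S$ be the set of bounded Borel functions $s\ge1$ with $\mathbb E_\mu(1/s)\le\frac12$. Let $\tau,\tau'$ be probability measures with densities $w,w'$.*

(i) *The infimum defining $\Delta(\tau)$ is attained at $\psi=\min(\sqrt w,c)$ for some $c\ge0$ with $\mathbb E_\mu\psi=c/2$, and*
$$\Delta(\tau)=\sup_{s\in\mathcal S}\int(2-s)\,d\tau .$$
*In particular, $\Delta$ is convex and satisfies Jensen's inequality for mixtures.*

(ii) *$|\Delta(\tau)-\Delta(\tau')|^2\le4\min\{\|w-w'\|_1,\,D(\tau|\tau')\}$.*

(iii) *$0\le\Delta(\tau)\le1$. Moreover, $\Delta(\tau)=0$ if and only if $\tau=\mu$, and $\Delta(\tau)<1$ if $w>0$ almost everywhere.*

*Proof.* All expectations are with respect to $\mu$. Put $Q(\psi)=\mathbb E\psi^2-2(\mathbb E\psi)^2$.

(i) Let $s\in\mathcal S$ and $0\le\psi\le\sqrt w$. By Cauchy–Schwarz, $\mathbb E(s\psi^2)\ge2(\mathbb E\psi)^2$. Hence
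$$\int(2-s)\,d\tau=1-\mathbb E[(s-1)w]\le1-\mathbb E[(s-1)\psi^2]\le1+Q(\psi).$$
We first obtain equality with an unbounded $s$. If $\mu(w>0)\le\frac12$, take $c=0$, with $s=1$ on $\{w>0\}$ and $s=\infty$ elsewhere. Otherwise continuity gives $c>0$ with $\mathbb E\min(\sqrt w/c,1)=\frac12$, and we take $s=c/\psi$. Then $(s-1)w=c\psi-\psi^2$ on $\{w>0\}$, which gives equality. In both cases $(1+2/R)\min(s,R)\in\mathcal S$ for $R\ge1$, and we let $R\to\infty$.

(ii) $Q$ is the quadratic form of a reflection of $L^2(\mu)$. Thus $|Q(\psi)-Q(\psi')|\le2\|\psi-\psi'\|_2$ on the unit ball. Taking $\psi'=\min(\psi,\sqrt{w'})$ and using symmetry, we get
$$|\Delta(\tau)-\Delta(\tau')|\le2\|\sqrt w-\sqrt{w'}\|_2 .$$
The square of this Hellinger distance is at most $\|w-w'\|_1$ and at most $D(\tau|\tau')$.

(iii) The choice $\psi=0$ gives $\Delta\le1$. The identity
$$1+Q(\psi)=\mathbb E(w-\psi^2)+2\operatorname{Var}\psi\tag{2.4}$$
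shows that $\Delta\ge0$, with equality exactly when $w=1$. If $w>0$ almost everywhere, then $c^{-2}Q(\min(\sqrt w,c))\to-1$ as $c\to0$. ∎

**Lemma 2.3.** *The function $\alpha\mapsto T_\alpha$ is finite, non-increasing and continuous on $(0,1)$, and Theorem 1.2 (iii) holds.*

*Proof.* Make the choice (2.2), and split $B$ into finitely many intervals $B_l$ of length at most $\eta$, discarding null ones. For $x\in B_l$ put
$$\pi_x=(1-\theta)\mu(\cdot\,|B_l)+\theta\big(uU_++(1-u)U_-\big).$$
The mean is greater than $x$ for $u=1$ and less than $x$ for $u=0$, so we choose $u$ to make it equal to $x$. For $|x|>b$ put $\pi_x=\mu^x$.

Then $\pi\in\mathcal M$ and $\bar\pi\ge(1-\theta)\mu|_B$. Hence $\|\bar\pi-\mu\|_1\le4\varepsilon$ and $\Delta(\bar\pi)\le4\sqrt\varepsilon$. So $T_\alpha$ is finite for all $\alpha>0$, and it is clearly non-increasing. It is convex in $\alpha$ because $\mathcal E$ and $\Delta$ are convex, and is therefore continuous.

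The measure $\bar\mu$ has a positive density and a larger second moment than $\mu$. Thus $0<\alpha^*<1$. For $\pi\in\mathcal M$, identity (2.1), the joint convexity of relative entropy and Lemma 2.2 (ii) give
$$\mathcal E(\pi)=T+\int D(\pi_x|\mu^x)\,d\mu(x)\ge T+D(\bar\pi|\bar\mu)\ge T+\tfrac14\big(\alpha^*-\Delta(\bar\pi)\big)^2 .$$
The kernel $(\mu^x)$ has cost $T$, and the claim follows. ∎

The next lemma explains the role of $\Delta$: it is a sufficient degree, per coordinate, for approximating a product density by a non-negative function.

**Lemma 2.4.** *Let $w_1,\dots,w_n$ be probability densities with $\sum_i\Delta(w_i)\le k-n^{2/3}$. There is $g\ge0$ of degree at most $k$ such that*
$$\Big\|g-\prod_iw_i(y_i)\Big\|_{L^1(\mu_n)}\le\omega_n:=2e^{-n^{1/3}/4}.$$
*The function $g$ depends on $y_i$ only through $w_i(y_i)$. It is symmetric in any two coordinates with the same density.*

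*Proof.* Let $\psi_i$ be the minimizer from Lemma 2.2, chosen in the same way for equal densities. Put $f_i=w_i-\psi_i^2\ge0$, $e_i=\mathbb E\psi_i$ and $\chi_i=\psi_i-e_i$. With $f_S=\prod_{i\in S}f_i$ we have
$$\prod_iw_i=\sum_{S\subseteq[n]}f_S\,\Psi_S^2,\qquad \Psi_S=\prod_{i\notin S}\psi_i=\sum_{V\subseteq S^c}\ \prod_{i\in V}\chi_i\prod_{i\in S^c\setminus V}e_i .$$
The terms of the last sum are orthogonal. Let $A_S$ be the sum of those with $|S|+2|V|\le k$, and let $R_S=\Psi_S-A_S$. Then $g=\sum_Sf_SA_S^2$ is non-negative, has degree at most $k$, and has the stated symmetries.

By orthogonality, $\|\Psi_S^2-A_S^2\|_1\le2\|R_S\|_2\|\Psi_S\|_2$. Since $\sum_S\mathbb Ef_S\,\|\Psi_S\|_2^2=1$, Cauchy–Schwarz bounds the error by
$$2\Big(\sum_S\mathbb Ef_S\,\|R_S\|_2^2\Big)^{1/2}=2\,\mathbb P\Big(\sum_iZ_i>k\Big)^{1/2}.$$
Here the $Z_i$ are independent and take the values $0,1,2$ with probabilities $e_i^2$, $\mathbb Ef_i$, $\mathbb E\chi_i^2$. By (2.4), $\mathbb EZ_i=\Delta(w_i)$. Hoeffding's inequality finishes the proof. ∎

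We apply this through the method of types. Fix a partition of $\mathbb R$, up to a null set, into Borel cells $C_1,\dots,C_q$ of measures $p_j>0$. Split the coordinates into at most $r$ non-empty groups $G_a$ of sizes $n_a$, and let $a(i)$ be the group of $i$.

The *table* of $y\in\mathbb R^n$ has entries $M_{aj}=|\{i\in G_a:y_i\in C_j\}|$. Let $W_M$ be the set of points with table $M$. Let $w_a^M$ be the density equal to $M_{aj}/(n_ap_j)$ on $C_j$, and put $D(M)=\sum_an_aD(w_a^M)$. There are at most $(n+1)^{rq}$ tables, and by [6, Lemma 2.1.9]
$$(n+1)^{-rq}e^{-D(M)}\le\mu_n(W_M)\le e^{-D(M)}.\tag{2.5}$$
Changing the entries of $M$ by $O(n^{2/3})$ changes $D(M)$ by $o(n)$.

**Lemma 2.5.** *Let $\lambda$ be $k$-wise independent. The following hold for large $n$, with error terms depending only on $r$ and the partition.*

(i) *$\lambda(W_M)\le e^{-(k/n)D(M)}$ for every table $M$.*

(ii) *If $\sum_an_a\Delta(w^M_a)\le k-n^{2/3}$, then $\lambda(W_M)\le4e^{-D(M)}$.*

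(iii) *Let $w_a$ be probability densities taking constant values $w_{aj}$ on the cells, with $\sum_an_a\Delta(w_a)\le k-2-n^{2/3}$. Let $W$ be the set of $y$ such that $w_{a(i)}(y_i)>0$ for all $i$ and $|M_{aj}-n_ap_jw_{aj}|\le n^{2/3}$ for all $a,j$. There is a probability measure $\tilde\lambda$ on $W$ with*
$$\tilde\lambda\le\exp\Big(\sum_an_aD(w_a)+o(n)\Big)\lambda$$
*whose $i$-th marginal is within $o(1)$ of $w_{a(i)}$ in total variation, for every $i$.*

*Proof.* (i) The function $f=\prod_iw^M_{a(i)}(y_i)$ equals $e^{D(M)}$ on $W_M$. By the arithmetic–geometric mean inequality, $f^{k/n}$ is at most the average of $\prod_{i\in S}w^M_{a(i)}(y_i)$ over all $k$-element sets $S$. This average has $\lambda$-integral $1$.

(ii) The approximation $g$ of $f$ from Lemma 2.4 is constant on $W_M$. By (2.5), $\int_{W_M}f\,d\mu_n\ge2\omega_n$, so $g\ge\frac12e^{D(M)}$ on $W_M$. Finally, $\int g\,d\lambda=\int g\,d\mu_n\le2$.

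(iii) Approximate $\prod_iw_{a(i)}(y_i)$ by $g\ge0$ of degree at most $k-2$. The measures $g\lambda$ and $g\mu_n$ have the same two-dimensional marginals. Hence
$$\int(M_{aj}-n_ap_jw_{aj})^2g\,d\lambda\le n+n^2\omega_n,\qquad (g\lambda)\{w_{a(i)}(y_i)=0\}\le\omega_n .$$
It follows that $(g\lambda)(W^c)=o(1)$. Let $\tilde\lambda$ be the normalized restriction of $g\lambda$ to $W$. Its marginals are as claimed. On each $W_M\subseteq W$ the function $g$ is constant, so it is at most $2/\mu_n(W_M)$. Now use (2.5). ∎

In the opposite direction, each $s\in\mathcal S$ describes a region that a $k$-wise independent law can avoid altogether. The proof is in the spirit of the restricted range inequalities for incomplete polynomials (see [14]).

**Proposition 2.6.** *Let $s\in\mathcal S$ take finitely many values, all greater than $1$, and let $0<\alpha<\gamma<1$. For large $n$ there is $\lambda\in\mathcal P_n^{\rm ex}(\alpha)$ with $\lambda\le2\mu_n$ which is concentrated on $\{y:\sum_i(2-s(y_i))<\gamma n\}$.*

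*Proof.* Put $k=\lfloor\alpha n\rfloor$. Take the non-null level sets $C_j=\{s=s_j\}$ as cells and use a single group, so that tables are vectors $M=(M_j)$. Let $\mathcal A$ be the set of tables with $\sum_jM_j(2-s_j)\ge\gamma n$. To a real function $g$ of degree at most $k$ associate $G(M)=\int_{W_M}g\,d\mu_n$. We claim that, for large $n$ and all such $g$,
$$\sum_{M\in\mathcal A}|G(M)|\le\sum_{M\notin\mathcal A}|G(M)|.\tag{2.6}$$

Let $j(y)$ be the index of the cell containing $y$, and consider the polynomial
$$P(u)=\sum_MG(M)u_1^{M_1}\cdots u_q^{M_q}=\int g(y)\prod_iu_{j(y_i)}\,d\mu_n(y).$$
It is bounded by $\|G\|_1=\sum_M|G(M)|$ on the unit polydisc. Since $g$ has degree at most $k$, it is divisible by $(\sum_jp_ju_j)^{n-k}$.

Put $a_j=2/s_j-1\in(-1,1)$, so that $\sum_jp_ja_j\le0$. For $\max_j|a_j|<z<1$ define
$$r_j=\frac{z+a_j}{1+a_jz}\in(0,1),\qquad\Theta_j(\zeta)=\frac{\zeta+r_j}{1+r_j\zeta}.$$
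The automorphism $\Theta_j$ of the unit disc maps $\{|\zeta|\le z\}$ onto the disc $\Omega_j$ with diameter $[\Theta_j(-z),\Theta_j(z)]$. Here $\Theta_j(-z)=a_j$ and $\Theta_j(z)\ge|a_j|$. So $\Omega_j$ has a centre $c_j\ge0$ and radius $c_j-a_j$.

Let $\sigma_1,\dots,\sigma_q$ be complex numbers of modulus $1$. The Minkowski sum $\sum_jp_j\sigma_j\Omega_j$ is a disc. Its centre has modulus at most $\sum_jp_jc_j$, and its radius is at least $\sum_jp_jc_j$, so it contains $0$. Thus there are $|\vartheta_j|\le1$ with $\sum_jp_j\sigma_j\Theta_j(\vartheta_jz)=0$. The holomorphic function
$$\zeta\mapsto P\big(\sigma_1\Theta_1(\vartheta_1\zeta),\dots,\sigma_q\Theta_q(\vartheta_q\zeta)\big)$$
is bounded by $\|G\|_1$ on the unit disc and vanishes to order at least $n-k$ at $z$. The Schwarz lemma, evaluated at $\zeta=0$, gives
$$|P(\sigma_1r_1,\dots,\sigma_qr_q)|\le z^{n-k}\|G\|_1 .$$
Since the $\sigma_j$ were arbitrary, Cauchy's estimate yields $|G(M)|\le z^{n-k}\prod_jr_j^{-M_j}\|G\|_1$.

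Take $z=e^{-\kappa}$ with $\kappa>0$ small. Because $(1-a_j)/(1+a_j)=s_j-1$, we have $-\ln r_j=\kappa(s_j-1)+O(\kappa^2)$. Therefore
$$|G(M)|\le\exp\Big(-\kappa\Big[\sum_jM_j(2-s_j)-k\Big]+O(\kappa^2n)\Big)\|G\|_1 .$$
On $\mathcal A$ the bracket is at least $(\gamma-\alpha)n$. For a small fixed $\kappa$ the factor in front of $\|G\|_1$ is then exponentially small. There are polynomially many tables, so (2.6) follows.

By (2.6), the map $G|_{\mathcal A^c}\mapsto\sum_{\mathcal A}G$ is a well-defined linear functional of norm at most $1$ on a subspace of $\ell^1(\mathcal A^c)$. The Hahn–Banach theorem gives $f:\mathcal A^c\to[-1,1]$ with $\sum_{\mathcal A}G=\sum_{\mathcal A^c}fG$ for all our $G$. Let $d\lambda/d\mu_n$ equal $1+f(M)$ on $W_M$ for $M\notin\mathcal A$, and $0$ elsewhere. Then $\int g\,d\lambda=\int g\,d\mu_n$ for every $g$ of degree at most $k$. So $\lambda$ is a $k$-wise independent probability measure, and it has the other stated properties by construction. ∎

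## 3. Proof of the main theorems

Throughout this section $k=\lfloor\alpha n\rfloor$. Put $\beta=\int\Delta(\mu^x)\,d\mu(x)$. By Lemma 2.2 (iii), $\beta<1$. We deal with the upper threshold first.

**Proposition 3.1.** *Suppose that $\beta<\alpha<1$ and $\alpha\big(T+\frac14(\alpha-\beta)^2\big)\ge T$. If $\lambda_n\in\mathcal P_n(\alpha)$, then $\lambda_n(\varphi_{\lambda_n}\le e^{-\varrho n})\to1$ for every $\varrho<T$.*

*Proof.* Fix $0<\zeta<\frac13\min(T,\alpha-\beta)$. The functions $\Lambda^*(x)$ and $\Delta(\mu^x)$ are continuous on $I$. By dominated convergence there is a Borel map $\xi:I\to I$ with finite range, such that $\xi(x)$ lies between $0$ and $x$, and
$$\mathbb E_\mu\Lambda^*(\xi)>T-\zeta,\qquad\mathbb E_\mu\Delta(\mu^\xi)<\beta+\zeta .$$
Choose $\varepsilon\in(0,\zeta)$ so small that $\varepsilon\max\Lambda^*(\xi)\le\zeta$ and $[n]$ has at most $e^{\zeta n}$ subsets of size less than $\varepsilon n$. Choose $L$ with $2\mu(|y|>L)^\varepsilon\le e^{-T}$. As cells take $\{|y|>L\}$ and a partition of $[-L,L]$ into intervals of length at most $\zeta/\max|h(\xi)|$, discarding null cells.

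With probability tending to $1$, a point $x$ with law $\lambda_n$ satisfies
$$\sum_i\Lambda^*(\xi_i)\ge(T-\zeta)n,\qquad\sum_i\Delta(\mu^{\xi_i})\le(\beta+\zeta)n,$$
where $\xi_i=\xi(x_i)$. Fix such an $x$ and put $t_i=h(\xi_i)$. The half-space $H=\{y:\sum_it_i(y_i-\xi_i)\ge0\}$ contains $x$. We show that $\lambda_n(H)\le e^{-(T-O(\zeta))n}$.

Let $S(y)=\{i:|y_i|>L\}$. A union bound over sets of size $\lceil\varepsilon n\rceil\le k$ gives $\lambda_n(|S(y)|\ge\varepsilon n)\le e^{-Tn}$.

Now fix $S$ with $|S|<\varepsilon n$. Group the indices outside $S$ by the value of $\xi_i$, and write $\xi_a,t_a$ for the values on group $a$. Fix a table $M$ for these coordinates with no entries in $\{|y|>L\}$. Set
$$\ell=\sum_an_at_a\big(\operatorname{mean}(w_a^M)-\xi_a\big),\qquad R=\sum_an_aD(w_a^M|\mu^{\xi_a}).$$
By (2.1),
$$D(M)\ge(T-2\zeta)n+\ell+R .$$
Let $P_{S,M}=\lambda_n(y\in H,\ y_{S^c}\in W_M)$. On this event $\sum_{i\in S}t_i(y_i-\xi_i)\ge-\ell-\zeta n$. The coordinates in $S$ are independent and $\mathbb Ee^{t_i(y_i-\xi_i)}\le1$. So the last inequality has probability at most
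$$\min(1,e^{\ell+\zeta n})\le e^{u(\ell+\zeta n)}\qquad(0\le u\le1).$$
We condition on $y_S$ and apply Lemma 2.5 to the remaining coordinates.

*Case 1: $\sum_an_a\Delta(w_a^M)\le(\alpha-2\zeta)n$.* Part (ii) of the lemma, with $u=1$, gives $P_{S,M}\le4e^{-(T-3\zeta)n}$.

*Case 2: the opposite inequality holds.* Lemma 2.2 (ii) and Cauchy–Schwarz give
$$(\alpha-2\zeta)n\le(\beta+\zeta)n+2\sqrt{nR},$$
so $R\ge\frac14(\alpha-\beta-3\zeta)^2n$. Part (i) of Lemma 2.5, with $u=\alpha-2\zeta$, gives
$$P_{S,M}\le\exp\big(-u[(T-2\zeta)n+R]+\zeta n\big)\le e^{-(T-O(\zeta))n},$$
by the assumption on $\alpha$.

There are at most $e^{\zeta n+o(n)}$ pairs $(S,M)$. Summing over them and taking $\zeta$ small completes the proof. ∎

For the lower threshold we use a simple observation. Let $v\ne0$, and choose signs $\sigma_i$ with $v_i=\sigma_i|v_i|$. Suppose that $x$ and a random vector $y$ lie in $[-L,L]^n$, and that $\sigma_i(\mathbb Ey_i-x_i)\ge\eta$ for all $i$. Then
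$$\mathbb P(\langle v,y-x\rangle\ge0)\ge\eta/(2L),\tag{3.1}$$
because $\langle v,y-x\rangle$ is at most $2L\|v\|_1$ and has mean at least $\eta\|v\|_1$. Coordinates near the ends of the support will be handled one at a time, as in [9, 10, 12].

**Proposition 3.2.** *Let $\alpha\in(0,1)$, $\pi\in\mathcal M$ and $\lambda_n\in\mathcal P_n(\alpha)$. Assume that either*

(a) *each $\lambda_n$ is exchangeable and $\Delta(\bar\pi)<\alpha$, or*

(b) *$\int\Delta(\pi_x)\,d\mu(x)<\alpha$.*

*Then $\lambda_n(\varphi_{\lambda_n}\ge e^{-\varrho n})\to1$ for every $\varrho>\mathcal E(\pi)$.*

*Proof.* *Step 1: discretization.* Fix a small $\varepsilon$ and make the choice (2.2). Split $B$ into finitely many intervals $B_l$ of length at most $\eta$, discarding null ones. Let $\tau_l$ be the $\mu$-average of $\pi_x$ over $B_l$. Its mean lies in the closure of $B_l$, and Jensen's inequality gives
$$\sum_l\mu(B_l)D(\tau_l)\le\mathcal E(\pi),\qquad\sum_l\mu(B_l)\Delta(\tau_l)\le\int\Delta(\pi_x)\,d\mu(x).$$

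Truncate the density of $\tau_l$, round it down and normalize. By dominated convergence we obtain a compactly supported density $\tau_l'$ with finitely many values such that
$$\|\tau_l'-\tau_l\|_1\le\varepsilon,\qquad D(\tau'_l)\le D(\tau_l)+\varepsilon,\qquad|\operatorname{mean}(\tau_l')-\operatorname{mean}(\tau_l)|\le\eta .$$
For $\sigma=\pm$ put $w_{l,\sigma}=(1-\theta)\tau_l'+\theta U_\sigma$. Then $\|w_{l,\sigma}-\tau_l\|_1\le3\varepsilon$ and $D(w_{l,\sigma})\le D(\tau_l)+2\varepsilon$. Moreover,
$$\sigma\big(\operatorname{mean}(w_{l,\sigma})-x\big)\ge2\eta\qquad(x\in B_l).\tag{3.2}$$
Choose $L\ge b$ so that all these densities vanish outside $[-L,L]$. Partition $[-L,L]$ into finitely many cells of diameter at most $\eta/2$ on which they are all constant. Add the cell $\{|y|>L\}$ and discard null cells.

*Step 2: exceptional coordinates.* With probability tending to $1$, a point $x$ with law $\lambda_n$ has $\mu(B_l)n+O(n^{2/3})$ coordinates in each $B_l$, and the sum of $1+m(x_i)$ over its other coordinates is at most $\varepsilon n$. Fix such an $x$ and any $v\ne0$, with signs $\sigma_i$. All estimates below are uniform in $x$ and $v$.

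Put $i$ in the group $a=(l,\sigma)$ if $x_i\in B_l$ and $\sigma_i=\sigma$. Let $E$ consist of the ungrouped indices and of all groups with fewer than $n^{3/4}$ elements. For large $n$ we have $\sum_{i\in E}(1+m(x_i))\le2\varepsilon n<k$. Hence the event
$$\{\sigma_i(y_i-x_i)\ge0\text{ for all }i\in E\}$$
has probability at least $e^{-2\varepsilon n}$. Let $\lambda'$ be the conditional law, given this event, of the other $n'=n-|E|$ coordinates. It is $k'$-wise independent with $k'\ge(\alpha-3\varepsilon)n$.

From now on $a$ ranges over the remaining groups. Note that $\sum_an_aD(w_a)\le(\mathcal E(\pi)+3\varepsilon)n$. It suffices to find a probability measure $\tilde\lambda$ on $[-L,L]^{n'}$ such that
$$\tilde\lambda\le\exp\Big(\sum_an_aD(w_a)+o(n)\Big)\lambda',\qquad\sigma_i(\mathbb E_{\tilde\lambda}y_i-x_i)\ge\eta\quad(i\notin E).\tag{3.3}$$
Indeed, (3.1) then gives $\lambda_n(\langle v,y-x\rangle\ge0)\ge e^{-(\mathcal E(\pi)+6\varepsilon)n}$ for large $n$. This bound is immediate if $v$ vanishes outside $E$.

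*Step 3: case* (b). By Lemma 2.2 (ii),
$$\sum_an_a\Delta(w_a)\le n\Big(\int\Delta(\pi_x)\,d\mu+4\sqrt\varepsilon\Big).$$
For small $\varepsilon$, Lemma 2.5 (iii) applies to $\lambda'$. Together with (3.2), it gives (3.3).

*Step 4: case* (a). The density $\bar w=\frac1{n'}\sum_an_aw_a$ satisfies $\|\bar w-\bar\pi\|_1\le7\varepsilon$, so $\Delta(\bar w)\le\Delta(\bar\pi)+6\sqrt\varepsilon$. For small $\varepsilon$ we may apply Lemma 2.5 (iii) to $\lambda'$ with a single group and the density $\bar w$. By the pigeonhole principle and (2.5), there is a one-row table $M'$, vanishing on $\{|y|>L\}$, with
$$\Big|M'_j-\sum_an_ap_jw_{aj}\Big|\le n^{2/3},\qquad\lambda'(W_{M'})\ge e^{-o(n)}\mu_{n'}(W_{M'}).$$

Consider the matrix with entries $\max(0,\lfloor n_ap_jw_{aj}-n^{2/3}\rfloor)$. Its row sums are at most $n_a$, its column sums are at most $M_j'$, and its total is $n'-O(n^{2/3})$. Increasing entries one unit at a time, we complete it to a table $M$ with exactly these row and column sums. Then $M_{aj}=n_ap_jw_{aj}+O(n^{2/3})$.

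By exchangeability, all sequences of cells with counts $M'$ are equally likely under $\lambda'$. Hence
$$\lambda'(W_M)=\frac{\lambda'(W_{M'})}{\mu_{n'}(W_{M'})}\,\mu_{n'}(W_M)\ge\exp\Big(-\sum_an_aD(w_a)-o(n)\Big).$$
Take $\tilde\lambda=\lambda'(\cdot\,|W_M)$. It is invariant under permutations within groups, so $\mathbb E_{\tilde\lambda}y_i$ equals the expected average of the coordinates in the group of $i$. Since $n_a\ge n^{3/4}$, on $W_M$ this average is within $\eta/2+o(1)$ of $\operatorname{mean}(w_a)$. Now (3.2) gives (3.3). ∎

We turn to the two examples. The first shows that case (a) of Proposition 3.2 is optimal.

**Proposition 3.3.** *Let $\alpha\in(0,1)$ and $\varrho<T_\alpha$. There are $\lambda_n\in\mathcal P_n^{\rm ex}(\alpha)$ with $\lambda_n\le2\mu_n$ and $\lambda_n(\varphi_{\lambda_n}\le e^{-\varrho n})\to1$.*

*Proof.* By Lemma 2.3 we can choose $\alpha<\gamma<\gamma'<1$ and $\varrho<\varrho'<T_{\gamma'}$. The set of densities
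$$\mathcal K=\{\bar\pi:\pi\in\mathcal M,\ \mathcal E(\pi)\le\varrho'\}$$
is convex. It is uniformly integrable because $D(\bar\pi)\le\mathcal E(\pi)$. Its closure in $L^1(\mu)$ is therefore weakly compact, and $\Delta\ge\gamma'$ on this closure by Lemma 2.2 (ii).

Lemma 2.2 (i) and the minimax theorem [15] give a single $s\in\mathcal S$ with
$$\inf_{\tau\in\mathcal K}\int(2-s)\,d\tau>\gamma .$$
If $\mathcal K$ is empty, any $s$ will do. After rounding $s$ up slightly, we may assume that it takes finitely many values, all greater than $1$.

The convex set
$$\Big\{\Big(\int(2-s)\,d\bar\pi-\gamma,\ u\Big):\pi\in\mathcal M,\ u\ge\mathcal E(\pi)\Big\}\subseteq\mathbb R^2$$
is disjoint from $(-\infty,0]\times(-\infty,\varrho']$. It contains a point with negative first coordinate, since $T_\alpha<\infty$. A separating line is therefore not vertical. So there is $c\ge0$ such that $f=c(s-2+\gamma)$ satisfies
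$$\mathcal E(\pi)-\int f\,d\bar\pi\ge\varrho'\qquad\text{for all }\pi\in\mathcal M.\tag{3.4}$$

Let $\Lambda_f(t)=\ln\int e^{ty+f(y)}d\mu(y)$. It differs from $\Lambda$ by at most $\|f\|_\infty$. For $x\in I$, the function $tx-\Lambda_f(t)$ thus tends to $-\infty$ at both ends of $J$, and it attains its maximum $\Lambda_f^*(x)$ at a unique point $t(x)\in J$.

The probability measure $\pi_x$ proportional to $e^{t(x)y+f(y)}d\mu(y)$ has mean $x$ and satisfies
$$D(\pi_x)-\int f\,d\pi_x=\Lambda_f^*(x).$$
Since $|\Lambda_f^*-\Lambda^*|\le\|f\|_\infty$, this kernel belongs to $\mathcal M$. By (3.4), $\mathbb E_\mu\Lambda_f^*\ge\varrho'$.

Let $\lambda_n$ be given by Proposition 2.6. It is concentrated on $\{\sum_if(y_i)\ge0\}$, so $\lambda_n\le2e^{\sum_if(y_i)}\mu_n$. Markov's inequality gives
$$\varphi_{\lambda_n}(x)\le2\int\exp\Big(\sum_i\big[t(x_i)(y_i-x_i)+f(y_i)\big]\Big)d\mu_n(y)=2\exp\Big(-\sum_i\Lambda_f^*(x_i)\Big).$$
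The law of large numbers finishes the proof. ∎

*Proof of Theorem 1.2.* Part (iii) is contained in Lemma 2.3. By Proposition 3.2 (a) and (2.3), $\limsup_n\varrho_2(\lambda_n,\delta)\le T_{\alpha'}$ for every $\alpha'<\alpha$. Continuity of $T_\alpha$ gives (i).

For (ii), apply Proposition 3.3 with $\varrho\uparrow T_\alpha$ and diagonalize. By (2.3), the resulting sequence satisfies $\liminf_n\varrho_1(\lambda_n,\delta)\ge T_\alpha$ for every $\delta$. Together with (i), this proves (ii). ∎

*Proof of Theorem 1.1.* (i) The hypotheses of Proposition 3.1 hold when $\alpha$ is close enough to $1$. Combine that proposition with Proposition 3.2 (b) for the kernel $\pi_x=\mu^x$, whose cost is $T$, and use (2.3).

(ii) We write $\mu$ as an average of measures whose products are easy to fill, and select the factors by a linear code. Fix a small $\varepsilon$ and make the choice (2.2).

For a prime $q$, cut the quantile function of $\mu(\cdot\,|B)$ into $q$ pieces of equal mass. This gives $\mu(\cdot\,|B)=\frac1q\sum_{c\in\mathbb F_q}\kappa_c$, where the probability measures $\kappa_c$ are supported in closed intervals $J_c\subseteq B$ with disjoint interiors. Call $c$ *wide* if $J_c$ is longer than $\eta$. At most $2b/\eta$ symbols are wide. Fix $q$ with $2bD(U_+)/(\eta q)<\varepsilon$, and put
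$$P_c=\mu(B)\kappa_c+\mu|_{B^c}.$$
The average of the $P_c$ is $\mu$.

We use the greedy Gilbert–Varshamov construction. If $q^d>\sum_{j<k}\binom nj q^j$, there are $u_1,\dots,u_n\in\mathbb F_q^d$ any $k$ of which are linearly independent. Any $k$ coordinates of a uniform element of
$$\mathcal C=\{(\langle u_i,a\rangle)_{i\le n}:a\in\mathbb F_q^d\}$$
are then independent and uniform. Taking $d$ minimal and $\alpha=\alpha_0$ small, we have $|\mathcal C|\le e^{\varepsilon n}$ for large $n$. For $z\in\mathbb F_q^n$ define
$$\lambda^z=\frac1{|\mathcal C|}\sum_{c\in\mathcal C+z}P_{c_1}\otimes\dots\otimes P_{c_n}\in\mathcal P_n(\alpha_0).$$

The average of $\lambda^z$ over $z$ is $\mu_n$. The set $H_x=\{y:\sum_ih(x_i)(y_i-x_i)\ge0\}$ has $\mu_n(H_x)\le e^{-\sum_i\Lambda^*(x_i)}$. So we can fix $z$ such that $\lambda_n:=\frac12(\lambda^z+\mu_n)$ satisfies
$$\int e^{\sum_i\Lambda^*(x_i)}\lambda_n(H_x)\,d\mu_n(x)\le1 .$$
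By Markov's inequality and the law of large numbers,
$$\mu_n\big(\varphi_{\lambda_n}\le e^{-(T-\varepsilon)n}\big)\to1.\tag{3.5}$$

Now draw $c$ uniformly from $\mathcal C+z$, and then $x$ from $\bigotimes_iP_{c_i}$. Let $E=\{i:|x_i|>b\text{ or }c_i\text{ is wide}\}$. For either sign $\sigma$, the set $\{y:\sigma(y-x_i)\ge0\}$ has $P_{c_i}$-measure at least $e^{-m(x_i)}$ if $|x_i|>b$, and at least $e^{-D(U_+)}$ otherwise. The pairs $(c_i,x_i)$ are pairwise independent and identically distributed. So, with probability tending to $1$, the product of these lower bounds over $i\in E$ is at least $e^{-2\varepsilon n}$.

Fix such a pair $(c,x)$ and any $v\ne0$, with signs $\sigma_i$. For $i\notin E$ we have $x_i\in J_{c_i}$ almost surely. Hence $\tilde P_i=(1-\theta)\kappa_{c_i}+\theta U_{\sigma_i}$ satisfies $\sigma_i(\operatorname{mean}(\tilde P_i)-x_i)\ge\eta$.

Under $\tilde P_i$, the variable $\ln(d\tilde P_i/dP_{c_i})$ takes two fixed values and has mean at most $-\ln\mu(B)+\theta D(U_+)\le3\varepsilon$. So, under $\bigotimes_{i\notin E}\tilde P_i$, the product of these likelihood ratios is at most $e^{4\varepsilon n}$ with probability $1-o(1)$, uniformly in $c,x,v$. By (3.1),
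$$\Big(\bigotimes_iP_{c_i}\Big)\big(\langle v,y-x\rangle\ge0\big)\ge e^{-6\varepsilon n}\Big(\frac{\eta}{2L_0}-o(1)\Big).$$
Since $\lambda_n\ge(2|\mathcal C|)^{-1}\bigotimes_iP_{c_i}$, we conclude that
$$\lambda^z\big(\varphi_{\lambda_n}\ge e^{-8\varepsilon n}\big)\to1.\tag{3.6}$$

Let $K_N$ be generated by $\lambda_n$. By Lemma 2.1, (3.5) and (3.6), we have $\mathbb E\lambda^z(K_N)\to1$ and $\mathbb E\mu_n(K_N)\to0$, uniformly for $e^{9\varepsilon n}\le N\le e^{(T-9\varepsilon)n}$. Hence $F_{\lambda_n}(N)\to\frac12$ in this range. Replace $\varepsilon$ by $\varepsilon/9$. ∎

## 4. Threshold for the $p$-measures

Each $\nu_p$, $p\ge1$, is admissible, and its function $\Lambda$ is finite everywhere exactly when $p>1$. The next proposition therefore covers all $p>1$, as well as the uniform measure on $[-1,1]$.

**Proposition 4.1.** *Suppose that the even admissible measure $\mu$ has no atoms and that $\Lambda$ is finite everywhere. Then $T_\alpha\to\infty$ as $\alpha\to0$.*

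*Proof.* Otherwise there are $\pi^{(j)}\in\mathcal M$ with $\mathcal E(\pi^{(j)})\le C$ and $\Delta(\bar\pi^{(j)})\to0$. The joint laws $d\mu(x)\,d\pi_x^{(j)}(y)$ have relative entropy at most $C$ with respect to $\mu\otimes\mu$. Along a subsequence their densities converge weakly in $L^1(\mu\otimes\mu)$. Let $(X,Y)$ have the limiting law.

For all $t,L>0$ the entropy inequality gives
$$t\int_{|y|>L}|y|\,d\bar\pi^{(j)}\le C+\ln\int\exp\big(t|y|\mathbf 1_{\{|y|>L\}}\big)\,d\mu(y).$$
For fixed $t$ the last term tends to $0$ as $L\to\infty$. So the second coordinates are uniformly integrable, and the mean condition passes to the limit: $\mathbb E(Y|X)=X$.

By Lemma 2.2 (i), $\Delta$ is weakly lower semicontinuous. It therefore vanishes at the law of $Y$, which must be $\mu$. Then $\mathbb E(Y-X)^2=\mathbb EY^2-\mathbb EX^2=0$. This is impossible, because $(X,Y)$ has a density with respect to $\mu\otimes\mu$ and the diagonal is a null set. ∎

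*Proof of Theorem 1.3.* (i) The first assertion is Proposition 4.1. For the second, $k_n\le\lfloor\alpha n\rfloor$ eventually for each fixed $\alpha$. Apply Proposition 3.3 and diagonalize as $\alpha\to0$.

(ii) For $\mu=\nu_1$ we have $\Lambda\ge0$ and $\Lambda(t)=\infty$ for $|t|\ge1$. Hence $\Lambda^*(x)\le|x|$. The measure $\pi_x=(1-\alpha)\mu+\alpha\mu^{x/\alpha}$ has mean $x$. By convexity, $\Delta(\bar\pi)\le\alpha$ and
$$\mathcal E(\pi)\le\int\alpha\Lambda^*(x/\alpha)\,d\mu(x)\le\int|x|\,d\mu(x)=1 .$$

(iii) The number $\alpha^*$ is invariant under dilations, so take $\mu=N(0,1)$, with distribution function $\Phi$. Then $\mu^x=N(x,1)$ and $\bar\mu=N(0,2)$. The density of $\bar\mu$ with respect to $\mu$ is $w(y)=2^{-1/2}e^{y^2/4}$.

Write $c^2=w(y_0)$ with $y_0>0$. The equation $\mathbb E_\mu\min(\sqrt w/c,1)=\frac12$ from Lemma 2.2 becomes
$$\frac2{\sqrt3}\,e^{-y_0^2/8}\Big(2\Phi\big(\tfrac{\sqrt3}2y_0\big)-1\Big)+2\big(1-\Phi(y_0)\big)=\frac12 .$$
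The left side decreases strictly from $1$ to $0$, so there is a unique root. For $\psi=\min(\sqrt w,c)$ we obtain
$$\alpha^*(\nu_2)=1+\mathbb E_\mu\psi^2-\frac{c^2}2=2\Phi\Big(\frac{y_0}{\sqrt2}\Big)+\frac{e^{y_0^2/4}}{\sqrt2}\Big(\frac32-2\Phi(y_0)\Big).\tag{4.1}$$
Numerically, $y_0\approx2.579$ and $\alpha^*(\nu_2)\approx0.105$. ∎
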